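\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\searn}{\textsc{Searn}}
\newcommand{\prose}{\textsc{Prose}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sign}{sign}

\title{Search-based Structured Prediction under Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning to search trains a classifier with the help of an initial policy that sees the reference output. When references are noisy, even perfect classifiers can yield poor predictions, and Daum\'e, Langford and Marcu asked for better initial policies. We determine when these exist, for classifiers trained on the states they themselves reach. For every loss, we give an exact formula for the best ratio of structured regret to binary classification regret that any search space and initial policy can attain. Polynomial search depth suffices to approach it. The ratio is governed by a factorization norm $\gamma$ of the loss matrix: it is always at most $7.2\gamma$, and it is at least $2\gamma$ for balanced losses. Thus F$_1$ has a constant ratio under arbitrary noise, whatever the output length, and we attain a constant ratio in polynomial time. For arbitrary costs on $k$ classes the optimal ratio is $\Theta(\sqrt k)$. For edit distance it is exponential in the output length.
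\end{abstract}

\section{Introduction}

A structured predictor maps an input $x$ to a composite output, such as a segmentation, a summary or a transcript. The output is scored against a reference $y$. References are rarely a function of the input: annotators disagree, and many outputs are acceptable. The target is then the Bayes-optimal output, which minimizes the expected loss given $x$.

\searn\ \cite{searn} builds an output through a sequence of decisions and trains an ordinary classifier to make them. Supervision comes from an \emph{initial policy}, which sees the reference. The aim is to turn good classification into good structured prediction for any loss. The authors of \searn\ observe, crediting Zhang, that noise can defeat this aim. They leave open the problem of finding better initial policies for noisy data.

The difficulty appears with three outputs and 0/1 loss. Suppose the first decision separates output 1 from outputs 2 and 3. The reference distributions $(0.4,0.6,0)$ and $(0.4,0,0.6)$ both call for the second branch. Their average $(0.4,0.3,0.3)$ calls for the first. The expected costs supplied by an initial policy are linear in the distribution, so no initial policy gives the right advice in all three cases. (This is the familiar inconsistency of tree reductions \cite{ect}.)

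The search space must therefore be chosen together with the initial policy. \searn\ permits this, since its search spaces may be abstract. We ask for which losses the two can be chosen so that, under every distribution,
\begin{equation}\label{eq:goal}
\text{structured regret}\ \le\ \rho\cdot(\text{average classification regret})+\varepsilon .
\end{equation}
Both regrets are measured against the Bayes-optimal predictor, $\varepsilon$ is arbitrarily small, and the classifier is evaluated on its own trajectories.

We find the optimal $\rho$ for every loss. It depends on how well the loss can be written as an inner product of short vectors, and this can be very different from decomposability over the output. F$_1$ does not decompose, yet it satisfies Eq~\eqref{eq:goal} with $\rho\le7.2$. Edit distance has efficiently computable optimal completions, yet it requires an exponential $\rho$ in every search space and for every initial policy.

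Section~\ref{sec:defs} gives definitions and Section~\ref{sec:alg} an efficient algorithm. Section~\ref{sec:theory} proves the main theorems. Section~\ref{sec:related} compares them with earlier work, Section~\ref{sec:losses} applies them to particular losses, and Section~\ref{sec:discussion} discusses their limits.

\section{Core Definitions}\label{sec:defs}

\begin{definition}[Problem]
A problem consists of a set $\cY$ of references, a set $\cA$ of outputs, a loss $\ell:\cY\times\cA\to[0,1]$, and a distribution $\cD$ over pairs $(x,y)$. Both sets have at most $2^T$ elements, where $T\ge1$. Write $p_x$ for the law of $y$ given $x$, and $\ell_a=\ell(\cdot,a)$. The regret of output $a$ under a distribution $p$ on $\cY$ is
\[
\reg(p,a)=\ip{p,\ell_a}-\min_{a'}\ip{p,\ell_{a'}} .
\]
\end{definition}

We assume nothing about $p_x$. All our arguments hold separately for each $x$, so $\cY$, $\cA$ and $\ell$ may depend on the input.

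\begin{definition}[Scheme]
A \emph{scheme} of depth $N$ consists of a search space and an initial policy. The search passes through states $s_1,\dots,s_N$, takes an action $b_t\in\{\pm1\}$ in each, and decodes the result to an output. Transitions and decoding may be randomized, but do not see $y$. The \emph{initial policy} is a function $\pi(s,y)\in[-1,1]$. It recommends action $+1$ with probability $(1+\pi(s,y))/2$, and $-1$ otherwise.
\end{definition}

A classifier $h(x,s)\in\{\pm1\}$ is trained to predict the recommendation. Given $x$ and $s$, the error probability of action $b$ exceeds that of the better action by $(-b\ip{p_x,\pi(s,\cdot)})_+$, where $(t)_+=\max(t,0)$.

This covers cost-sensitive training. If the two actions have costs $c_{\pm}(s,y)\in[0,1]$, for instance the losses of two completions, then $\pi=c_--c_+$ gives exactly the same regrets.

\begin{definition}[Calibration]
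Run the search with $h$ choosing the actions, and let $\hat a$ be the output. Put
\[
\Reg(h)=\E\,\reg(p_x,\hat a),\qquad
r(h)=\frac1N\sum_{t=1}^N\E\big(-b_t\ip{p_x,\pi(s_t,\cdot)}\big)_+ .
\]
The scheme is \emph{$(\rho,\varepsilon)$-calibrated} if $\Reg(h)\le\rho\,r(h)+\varepsilon$ for all $\cD$ and all $h$. The \emph{regret ratio} $\rho(\ell)$ is the infimum of the $\rho\ge0$ for which such a scheme exists for every $\varepsilon>0$.
\end{definition}

\begin{definition}[Factorization norm]
We write $\gamma(\ell)$ for the least $\Lambda$ for which there are functions $\alpha,\beta$ and Euclidean vectors $u_y,v_a$ with
\begin{equation}\label{eq:factor}
\ell(y,a)=\alpha(y)+\beta(a)+\ip{u_y,v_a},\qquad \|u_y\|\le1,\quad\|v_a\|\le\Lambda .
\end{equation}
\end{definition}

This is the $\gamma_2$ norm of the loss matrix, taken modulo row and column offsets. We call $\ell$ \emph{balanced} if all outputs have the same expected loss under some distribution of full support on $\cY$.

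\section{The \prose\ Algorithm}\label{sec:alg}

\prose\ (probing search) searches for the conditional mean of $u_y$. Each decision says on which side of a random hyperplane the mean lies. An application needs three things.

\begin{description}
\item[A factorization.] We are given Eq~\eqref{eq:factor}, with computable $u_y\in\R^d$. We pad with zeros so that $d\ge T$.
\item[A decoder.] Given $z\in\R^d$, it returns an output minimizing $\ip{z,v_a}+\beta(a)$. It is called once per prediction.
\item[A binary learning algorithm.] Any learner may be used.
\end{description}

\subsection{Probes}

A random projection of $u_y$ is occasionally large, whereas $\pi$ must lie in $[-1,1]$. Clipping the projection would bias it. We therefore record the clipped-off parts in a new vector, estimate its mean as well, and repeat.

Fix a number of levels $K$. Let $d_k=C^kd$, where $C$ is a sufficiently large absolute integer constant, and let $u^0_y=u_y$. For $k=0,\dots,K-1$, draw independent uniform vectors $g^k_j\in\{\pm1\}^{d_k}$, $j=1,\dots,d_{k+1}$, and define
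\[
u^{k+1}_{y,j}=\frac{8}{\sqrt{d_{k+1}}}\Big(\ip{g^k_j,u^k_y}-\big[\ip{g^k_j,u^k_y}\big]_3\Big),
\]
where $[\cdot]_3$ clips to $[-3,3]$. The vectors $g^k_j$ are drawn once and then fixed. Put $U_y=(u^0_y,\dots,u^K_y)$.

The \emph{probe} $\xi^{k,j}$ acts on block vectors $z=(z^0,\dots,z^K)$ by
\[
\ip{\xi^{k,j},z}=\frac13\Big(\ip{g^k_j,z^k}-\frac{\sqrt{d_{k+1}}}{8}\,z^{k+1}_j\Big).
\]
Thus $\ip{\xi^{k,j},U_y}=\frac13[\ip{g^k_j,u^k_y}]_3\in[-1,1]$. To draw a random probe, choose level $k$ with probability $2^{-k-1}$ and then $j$ uniformly. With the remaining probability $2^{-K}$, take $\xi=0$.

\subsection{\prose\ at Test Time}

Figure~\ref{fig:alg} shows the search. A state holds the step number, the estimate $z_t$, the sum of earlier estimates and the probe $\xi_t$. The map $\Pi$ projects each block onto its unit ball.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
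\textbf{Algorithm} \prose$(x,h)$
\begin{enumerate}\itemsep0pt
\item Set $z_1=0$ and $\eta=\sqrt{(K+1)/(d_KN)}$.
\item For $t=1,\dots,N$:
\begin{enumerate}\itemsep0pt
\item Draw a fresh random probe $\xi_t$.
\item If $|\ip{\xi_t,z_t}|\le1$, set $b_t=h(x,s_t)$. Otherwise the step is \emph{forced}: ignore $h$ and set $b_t=-\sign\ip{\xi_t,z_t}$.
\item Set $z_{t+1}=\Pi(z_t+\eta b_t\xi_t)$.
\end{enumerate}
\item Return the decoder's output on $\bar z=\frac1N\sum_{t=1}^N z^0_t$.
\end{enumerate}
\end{minipage}}
\caption{The search performed by \prose.}\label{fig:alg}
\end{figure}

\subsection{\prose\ at Train Time}

The initial policy is zero at forced steps, and otherwise
\begin{equation}\label{eq:policy}
\pi(s_t,y)=\tfrac12\ip{\xi_t,U_y-z_t}.
\end{equation}
It leans toward the reference, with a strength linear in $U_y$. Averaged over the noise, it therefore leans toward $m(x)=\E[U_y\mid x]$. The Bayes classifier is $h^*(x,s_t)=\sign\ip{\xi_t,m(x)-z_t}$, whatever the distribution of states.

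Standard training procedures control $r(h)$. Forward training \cite{forward} fits the classifier for step $t$ on states generated by the earlier classifiers, so $r(h)$ is exactly the average regret of $N$ binary problems. Alternatively, one can train online on the learner's own trajectories \cite{dagger}. If the learner has no regret against $h^*$, the average of $r$ over its iterates tends to zero in expectation.

\section{Theoretical Analysis}\label{sec:theory}

We first identify the best possible scheme. A \emph{prior} $\mu$ is a finitely supported distribution over distributions $p$ on $\cY$. Define
\[
V(\mu)=\min_{a\in\cA}\E_{p\sim\mu}\reg(p,a),\qquad
B(\mu)=\max_{\phi\in[-1,1]^{\cY}}\ \min_{b=\pm1}\ \E_{p\sim\mu}\big(-b\ip{p,\phi}\big)_+ .
\]
Here $V$ is the cost of not knowing $p$ in the structured problem, and $B$ is the largest such cost in any one binary problem.

\begin{theorem}[Exact characterization]\label{thm:exact}
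If a $(\rho,\varepsilon)$-calibrated scheme exists, then
\begin{equation}\label{eq:cond}
V(\mu)\le\rho B(\mu)+\varepsilon\quad\text{for every prior }\mu .
\end{equation}
Conversely, suppose Eq~\eqref{eq:cond} holds. For every $\delta\in(0,1)$ there is a $(\rho,\varepsilon+\delta)$-calibrated scheme of depth $O(T\theta^{-4}\log(T/\theta))$, where $\theta=\delta/(3+3\rho)$. In particular, $\rho(\ell)$ is the least $\rho\ge0$ such that $V\le\rho B$ for all priors.
\end{theorem}

The second theorem evaluates this quantity. For a distribution $q$ on $\cY$, let $\ell|_q$ be the restriction of $\ell$ to references in the support of $q$ and outputs that are optimal under $q$.

\begin{theorem}[The factorization norm governs the ratio]\label{thm:gamma}
For every loss,
\[
2\max_q\gamma(\ell|_q)\ \le\ \rho(\ell)\ \le\ 7.2\,\gamma(\ell).
\]
For a balanced loss, therefore, $2\gamma(\ell)\le\rho(\ell)\le7.2\gamma(\ell)$.
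\end{theorem}

The schemes of Theorem~\ref{thm:exact} make few classifier calls, but their transitions may be expensive to compute. \prose\ is efficient at the price of a larger constant.

\begin{theorem}[Efficient version]\label{thm:prose}
Let $0<\varepsilon\le\Lambda$. Take $K=\lceil\log_2(4\Lambda/\varepsilon)\rceil$ and $N=\lceil(48\Lambda/\varepsilon)^2(K+1)d_K\rceil$. With probability at least $1-2^{-d}$ over the vectors $g^k_j$, \prose\ is $(96\Lambda,\varepsilon)$-calibrated. Its depth is $d\cdot\mathrm{poly}(\Lambda/\varepsilon)$. Given $u_y$, each transition and each evaluation of $\pi$ takes $\mathrm{poly}(d,\Lambda/\varepsilon)$ arithmetic operations.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:exact}}

We use the guarantee of exponential weights \cite{cbl}. Suppose there are $M$ experts and their gains lie in an interval of length $L$. Then over $N$ rounds, the total gain of every expert exceeds the algorithm's total weighted gain by at most $L\sqrt{N\ln(M)/2}$.

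\paragraph{Necessity.}
Fix a scheme, an input $x$ and a prior $\mu$. At each state $s$, let $h$ choose the $b$ that minimizes $\E_\mu(-b\ip{p,\pi(s,\cdot)})_+$. This minimum is at most $B(\mu)$.

Consider the problem concentrated on $x$ with $p_x=p$. The law of the trajectory and output of $h$ is the same for every $p$. Hence $\E_\mu r(h)\le B(\mu)$ and $\E_\mu\Reg(h)\ge V(\mu)$. Averaging the calibration inequality over $\mu$ gives Eq~\eqref{eq:cond}.

\paragraph{Sufficiency.}
At step $t$ the search will choose a candidate output $a_t$ and a function $\phi_t$, and the initial policy will be $\pi(s_t,y)=\phi_t(y)$. These choices come from a prior maintained over a finite set of guesses about $p$.

Let $J=\lceil2T/\theta^2\rceil$. A \emph{tracker} consists of an output $a^\circ$ and at most $J$ marked steps, each marked with one of three types. It maintains a distribution $q_t$ on $\cY$, starting from the uniform one. At an unmarked step, $q_{t+1}=q_t$. At a marked step, $q_{t+1}(y)\propto q_t(y)e^{\theta f(y)}$, where according to the type
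\begin{equation}\label{eq:types}
f=\phi_t,\qquad f=-\phi_t,\qquad\text{or}\qquad f=\ell_{a_t}-\ell_{a^\circ}.
\end{equation}
There are $M\le2^T(3N+1)^J$ trackers.

The search runs exponential weights on the trackers. Let $\mu_t$ be the law of $q_t$ under the current weights. Choose $a_t$ attaining $V(\mu_t)$ and $\phi_t$ attaining $B(\mu_t)$. After the action $b_t$, a tracker holding $q$ gains
\[
G_t(q)=\reg(q,a_t)-\rho\big(-b_t\ip{q,\phi_t}\big)_+\ \in[-\rho,1].
\]
The state is the action history, which determines all these objects. The final output is $a_t$ for a uniformly random $t$.

For either value of $b_t$, we have $\E_{\mu_t}G_t\le V(\mu_t)-\rho B(\mu_t)\le\varepsilon$. So every tracker satisfies
\begin{equation}\label{eq:hedge}
\frac1N\sum_tG_t(q_t)\le\varepsilon+(1+\rho)\sqrt{\frac{\ln M}{2N}} .
\end{equation}

Now fix any action sequence and any $p$. Take $a^\circ$ optimal for $p$. Mark step $t$ whenever one of the functions in Eq~\eqref{eq:types} has $\ip{p-q_t,f}>\theta$, and update with that function. Since $|f|\le1$, Hoeffding's lemma gives
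\[
\mathrm{KL}(p\|q_{t+1})\le\mathrm{KL}(p\|q_t)-\theta\ip{p-q_t,f}+\theta^2/2<\mathrm{KL}(p\|q_t)-\theta^2/2 .
\]
The divergence starts at no more than $T\ln2$. So at most $J$ steps are marked, and we have described one of the trackers.

At an unmarked step, $|\ip{p-q_t,\phi_t}|\le\theta$ and
\[
\reg(p,a_t)\le\ip{q_t,\ell_{a_t}-\ell_{a^\circ}}+\theta\le\reg(q_t,a_t)+\theta .
\]
Hence $G_t(p)\le G_t(q_t)+(1+\rho)\theta$. At a marked step, $G_t(p)\le G_t(q_t)+1+\rho$. With Eq~\eqref{eq:hedge},
\[
\frac1N\sum_tG_t(p)\le\varepsilon+(1+\rho)\Big(\theta+\frac JN+\sqrt{\frac{\ln M}{2N}}\Big).
\]
For a suitable $N=O(T\theta^{-4}\log(T/\theta))$, the last two terms are each at most $\theta$, and the right side is at most $\varepsilon+\delta$. Put $p=p_x$ and take expectations. The left side becomes $\Reg(h)-\rho\,r(h)$. \qed

\subsection{Proof of Theorem~\ref{thm:gamma}}

For a prior with mean $\bar p$, define its \emph{spread} by
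\[
\sigma(\mu)=\max_{\phi\in[-1,1]^{\cY}}\E_\mu|\ip{p-\bar p,\phi}| .
\]

\begin{lemma}[Spread]\label{lem:spread}
$\sigma(\mu)/4\le B(\mu)\le\sigma(\mu)/2$.
\end{lemma}

\begin{proof}
A mean-zero variable $Z$ has $\E Z_+=\E|Z|/2$. For the upper bound, choose $b$ with $b\ip{\bar p,\phi}\ge0$. Then $(-b\ip{p,\phi})_+\le(-b\ip{p-\bar p,\phi})_+$, whose mean is at most $\sigma/2$.

For the lower bound, let $\phi$ attain $\sigma$ and put $\phi'=(\phi-\ip{\bar p,\phi})/2\in[-1,1]^{\cY}$. Then $\ip{p,\phi'}=\ip{p-\bar p,\phi}/2$, so both actions have expected regret $\sigma/4$.
\end{proof}

Let $\nu(\ell)$ be the least value of $\sum_j|c_j|$ over representations
\begin{equation}\label{eq:nuclear}
\ell(y,a)=\alpha(y)+\beta(a)+\sum_jc_jf_j(y)g_j(a),\qquad f_j(y),\,g_j(a)\in\{\pm1\}.
\end{equation}
When $\nu>0$, the vectors with coordinates $\sqrt{|c_j|/\nu}\,f_j(y)$ and $\sign(c_j)\sqrt{|c_j|\nu}\,g_j(a)$ show that $\gamma\le\nu$. When $\nu=0$, both vanish.

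Grothendieck's inequality, with Krivine's constant \cite{krivine}, says that a matrix of inner products between vectors of norm at most one is $1.783$ times a convex combination of rank-one sign matrices. Therefore
\begin{equation}\label{eq:groth}
\gamma(\ell)\le\nu(\ell)\le1.783\,\gamma(\ell).
\end{equation}

\paragraph{Upper bound.}
Let $a(p)$ be optimal for $p$. Then
\begin{equation}\label{eq:V}
V(\mu)=\min_a\ip{\bar p,\ell_a}-\E\ip{p,\ell_{a(p)}}\le\E\ip{\bar p-p,\ell_{a(p)}} .
\end{equation}
Substitute an optimal representation \eqref{eq:nuclear}. The $\alpha$ term has mean zero. The $\beta$ term vanishes because $\bar p-p$ has total mass zero. Thus
\begin{equation}\label{eq:Vsigma}
V(\mu)\le\sum_j|c_j|\,\E|\ip{p-\bar p,f_j}|\le\nu(\ell)\,\sigma(\mu).
\end{equation}
Lemma~\ref{lem:spread} and Theorem~\ref{thm:exact} give $\rho(\ell)\le4\nu(\ell)\le7.2\gamma(\ell)$.

\paragraph{Lower bound.}
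Fix $q$. Let $\cA'$ be its set of optimal outputs, $n=|\cA'|$ and $\nu=\nu(\ell|_q)$. We may assume $\nu>0$.

By linear programming duality in Eq~\eqref{eq:nuclear}, there is a matrix with columns $w_a$, $a\in\cA'$, supported on the support of $q$, such that all row and column sums vanish and
\[
\sum_a\ip{w_a,\ell_a}=\nu,\qquad
\sum_a g(a)\ip{w_a,f}\le1\quad\text{for all sign vectors }f,g .
\]
By convexity, $\sum_a|\ip{w_a,\phi}|\le1$ for all $\phi\in[-1,1]^{\cY}$.

For small $\delta>0$, each $p_a=q-\delta w_a$ is a distribution. Let $\mu$ be the law of $p_a$ for uniform $a\in\cA'$. Its mean is $q$, and $B(\mu)\le\sigma(\mu)/2\le\delta/(2n)$. Every $a\in\cA'$ is optimal for $q$, so the equality in Eq~\eqref{eq:V} gives
\[
V(\mu)\ge\E_a\ip{q-p_a,\ell_a}=\delta\nu/n .
\]
Theorem~\ref{thm:exact} now gives $\rho(\ell)\ge2\nu\ge2\gamma(\ell|_q)$. \qed

\subsection{Proof of Theorem~\ref{thm:prose}}

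\begin{lemma}[Probes detect error]\label{lem:probes}
With probability at least $1-2^{-d}$, all blocks of all $U_y$ have norm at most one, and every block vector $e$ with $\|e^K\|\le2$ satisfies
\[
\E_\xi|\ip{\xi,e}|\ge\frac{\|e^0\|-2^{-K}}{12}.
\]
\end{lemma}

\begin{proof}
Condition on the levels before $k$, and suppose $\|u^k_y\|\le1$ for all $y$. For a uniform sign vector $g$ and $\|u\|\le1$, we have $\Pr(|\ip{g,u}|>t)\le2e^{-t^2/2}$. Hence
\[
\E(|\ip{g,u}|-3)_+^2\le\int_0^\infty4t\,e^{-9/2-3t}\,dt<\frac1{128}.
\]
These variables are subexponential with an absolute parameter. By Bernstein's inequality, their average over $d_{k+1}$ draws exceeds $1/64$ with probability at most $e^{-cd_{k+1}}$, for an absolute $c>0$. If the average for $u=u^k_y$ is at most $1/64$, then $\|u^{k+1}_y\|\le1$.

Next let $F(v)=d_{k+1}^{-1}\sum_j|\ip{g^k_j,v}|$. For unit $v$, Khintchine's inequality \cite{szarek} gives $1/\sqrt2\le\E F(v)\le1$. By subgaussian concentration, $F(v)\in[0.6,1.1]$ except with probability $2e^{-cd_{k+1}}$.

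Suppose this holds on a $\frac1{20}$-net of the sphere, chosen with at most $41^{d_k}$ points. Since $F$ is a seminorm, its maximum on the sphere is at most $1.1/0.95$. Its minimum is then at least $0.6-1.1/19>1/2$.

A union bound over $\cY$ and the net shows that level $k$ fails with probability at most $(2^T+2\cdot41^{d_k})e^{-cCd_k}$. This is at most $4^{-d_k}$ for large $C$, and the sum over levels is at most $2^{-d}$. If no level fails, Cauchy--Schwarz gives
\[
\E_\xi|\ip{\xi,e}|\ge\frac13\sum_{k=0}^{K-1}2^{-k-1}\Big(\frac{\|e^k\|}2-\frac{\|e^{k+1}\|}8\Big)
\ge\frac13\Big(\frac{\|e^0\|}4-2^{-K-3}\|e^K\|\Big),
\]
because every intermediate block has a positive coefficient.
\end{proof}

Assume the event of Lemma~\ref{lem:probes}. Fix $x$, and put $m=m(x)$ and $e_t=m-z_t$. Each block of $m$ lies in its unit ball, and $\|\xi_t\|^2\le d_K$. Therefore
\[
\|e_{t+1}\|^2\le\|e_t\|^2-2\eta b_t\ip{\xi_t,e_t}+\eta^2d_K .
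\]
Summing, with $\|e_1\|^2\le K+1$, gives
\begin{equation}\label{eq:ogd}
\frac1N\sum_tb_t\ip{\xi_t,e_t}\le\sqrt{\frac{(K+1)d_K}N}\le\frac{\varepsilon}{48\Lambda}.
\end{equation}

The classification regret at step $t$ equals $(|\ip{\xi_t,e_t}|-b_t\ip{\xi_t,e_t})/4$. At an unforced step this follows from Eq~\eqref{eq:policy}. At a forced step both quantities are zero, since $|\ip{\xi_t,m}|\le1$.

The probe $\xi_t$ is independent of $e_t$. So Lemma~\ref{lem:probes} and Eq~\eqref{eq:ogd} give, after averaging over $x$,
\[
\E\|m^0-\bar z\|\le\frac1N\sum_t\E\|e^0_t\|\le48\,r(h)+\frac{\varepsilon}{4\Lambda}+2^{-K}\le48\,r(h)+\frac{\varepsilon}{2\Lambda}.
\]
Finally, let $a^*$ be optimal for $p_x$. The decoder's output satisfies
\[
\reg(p_x,\hat a)\le\ip{m^0-\bar z,\,v_{\hat a}-v_{a^*}}\le2\Lambda\|m^0-\bar z\| .
\]
This proves calibration. The complexity bounds follow from $d_K\le d\,(8\Lambda/\varepsilon)^{\log_2C}$. \qed

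\subsection{Scope of the Lower Bounds}\label{sec:scope}

The classifier in the necessity proof has small $\mu$-average regret at \emph{every} state. So the lower bounds survive exploration, unequal weights on the steps, and costs computed by rolling out earlier classifiers. They require only that costs be bounded and that states be chosen without seeing the reference.

They also extend to $k$ actions per step. The costs at a state then form a matrix with $\gamma\le\sqrt k/2$ (Section~\ref{sec:costs}). By Eq~\eqref{eq:Vsigma}, some fixed action has expected regret at most $0.9\sqrt k\,\sigma(\mu)$. The lower bounds in Theorems~\ref{thm:gamma} and~\ref{thm:edit} thus lose at most a factor $1.8\sqrt k$.

The restriction on states is essential. If references may appear in the classifier's input, a standard adversarial imitation argument \cite{syed,gail} works for every loss, although it may take exponential time.

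\begin{proposition}
For every loss, $N$ adaptively chosen binary problems whose inputs depend on $y$ suffice for structured regret at most $2\bar r+\sqrt{2T/N}$, where $\bar r$ is their average regret.
\end{proposition}

\begin{proof}
For each $x$, run exponential weights over $\cY$, with distributions $q_t$. Let $a_t$ be optimal for $q_t$. Train $h_t(x,y)\in\{0,1\}$ to distinguish $y\sim p_x$ (label 1) from $y\sim q_t$ (label 0), with equal class probabilities. Use the gain $h_t+\ell_{a_t}$, and output a uniformly random $a_t$.

Let $r_t(x)$ be the conditional regret of $h_t$. Comparison with the randomized classifier $1-\ell_{a^*}$ gives
\[
\reg(p_x,a_t)\le\ip{p_x-q_t,\ell_{a_t}-\ell_{a^*}}\le\ip{p_x-q_t,\ell_{a_t}+h_t}+2r_t(x).
\]
The inner products on the right average to at most $\sqrt{2T/N}$.
\end{proof}

\section{Comparison to Alternative Techniques}\label{sec:related}

\subsection{Learning to Search}

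The guarantee for \searn\ \cite{searn} is in terms of the classifiers' loss, which does not vanish under noise. DAgger \cite{dagger} and AggreVaTe \cite{aggrevate} compare the learner with the reference policy. LOLS \cite{lols} also compares it with its own one-step deviations. PSDP \cite{psdp} gives a global guarantee when it is handed a state distribution covering a good policy. None of these guarantees Bayes optimality from noisy references in general. Work on corrupted expert feedback \cite{sriraman} has a different target, namely an underlying clean expert.

\subsection{Regret Reductions}

Regret reductions are surveyed in \cite{work}. Probing \cite{probing} and sensitive error-correcting output codes \cite{secoc} recover expectations from threshold questions, and \prose\ borrows this idea. Their guarantees for decisions scale with the square root of the classification regret.

Error-correcting tournaments \cite{ect} have a constant ratio for 0/1 loss. For general costs, the filter tree in the same paper has a worst-case ratio of order $k$ on $k$ classes, which is exponential in structured problems. Theorem~\ref{thm:gamma} reduces this to $O(\sqrt k)$, up to the additive $\varepsilon$, though with more classifier calls than the filter tree. To our knowledge, Theorem~\ref{thm:prose} is the first polynomial-time reduction for F$_1$ with a linear, length-independent regret bound.

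\subsection{Surrogate Losses}

Factorizations like Eq~\eqref{eq:factor} underlie the least-squares approach to structured prediction \cite{crr,nowak}. There the norms of the factors multiply the square root of a regression regret. Osokin et al.\ \cite{osokin} stress that such constants can be exponential for particular surrogates. Ramaswamy and Agarwal \cite{ccdim} study the dimension that convex surrogates require. Our lower bounds apply to all search spaces and initial policies at once, and show that the factorization norm is an actual obstruction.

\subsection{Statistical Queries and Online Learning}

A binary problem at a fixed state acts like a statistical query \cite{kearns} to $p_x$. The closest analogue of Theorem~\ref{thm:exact} is Feldman's characterization of statistical query complexity \cite{feldman}, which also uses multiplicative updates. Here there is no fixed tolerance: any answer may be wrong, at a price equal to its margin. Indexing experts by their update times comes from \cite{bps}.

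The norm $\gamma_2$ and Grothendieck's inequality play related roles in margin complexity \cite{ls} and local privacy \cite{enu}. Euclidean mean estimation by bounded queries appears in \cite{fgv}. Our layered probes are an algorithmic form of the truncation proof of Grothendieck's inequality \cite{djt}.

\section{Results for Particular Losses}\label{sec:losses}

Table~\ref{tab} collects the bounds proved in this section.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Loss} & \textbf{Regret ratio}\\
\hline
Hamming, F$_1$, Jaccard & at most $7.2$\\
Rouge recall, outputs no longer than references & at most $7.2$\\
Arbitrary costs on $k$ classes & between $(k-1)/\sqrt k$ and $3.6\sqrt k$\\
Edit distance on $3n$ words & at least $2^{n/2}/(34n^{3/2})$\\
\hline
\end{tabular}
\caption{Best regret ratio over all search spaces and initial policies.}\label{tab}
\end{table}

\subsection{Sequence Labeling and Chunking}

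If $1-\ell$ is a positive semidefinite kernel with unit diagonal, then $\gamma(\ell)\le1$. This is immediate for normalized Hamming loss. It holds for Jaccard loss because Jaccard similarity is the collision probability of a min-hash \cite{broder}.

For chunking, $y$ and $a$ are sets of disjoint labeled spans in a sentence of $n$ words, and $\mathrm F_1=2|y\cap a|/(|y|+|a|)$. Since $2/(j+k)=\int_0^1 2t^{j+k-1}dt$ is a Gram matrix, there are $c_1,\dots,c_n\in\R^n$ with $\ip{c_j,c_k}=2/(j+k)$. Put $u_y=\mathbf 1_y\otimes c_{|y|}$, and give the empty set its own orthogonal unit vector. Then $\|u_y\|=1$ and $\mathrm F_1=\ip{u_y,u_a}$, with the convention that two empty sets score one.

With $L$ labels the dimension is $O(n^3L)$. For each fixed $|a|$, the decoding objective is additive over spans, so dynamic programming solves it. (Conditioning on the size is the device of \cite{gfm}.) Thus \prose\ runs in polynomial time and guarantees
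\[
\text{F$_1$ regret}\ \le\ 96\,r(h)+\varepsilon
\]
for every sentence length and every noise distribution.

\subsection{Document Summarization}

Represent a text by the set of its bigrams, with repeated bigrams numbered. Rouge-2 recall is $|y\cap a|/|y|$. Suppose $|a|\le k\le|y|$ for all outputs and references. Then $u_y=\sqrt k\,\mathbf 1_y/|y|$ and $v_a=-\mathbf 1_a/\sqrt k$ show that $\gamma\le1$. Averaging over several references preserves the bound.

Decoding remains a hard combinatorial problem. An approximate decoder adds its additive optimization error to the bound of Theorem~\ref{thm:prose}.

\subsection{Arbitrary Costs}\label{sec:costs}

Let $\cY=\{0,1\}^k$, $\cA=\{1,\dots,k\}$ and $\ell(y,a)=y_a$. Costs in $[0,1]^k$ reduce to this case by unbiased rounding. The vectors $u_y=(2y-\mathbf 1)/\sqrt k$ and $v_a=(\sqrt k/2)e_a$ give $\gamma\le\sqrt k/2$, for real costs as well.

Centering the rows and columns of $\ell$ leaves a matrix with $k-1$ singular values equal to $\sqrt{|\cY|}/2$. By Eq~\eqref{eq:factor}, its trace norm is at most $\gamma\sqrt{k|\cY|}$. Hence $\gamma\ge(k-1)/(2\sqrt k)$. The loss is balanced under the uniform distribution, so Theorem~\ref{thm:gamma} gives both bounds in Table~\ref{tab}.

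\subsection{Edit Distance}

Edit distance is the usual loss in speech recognition. Its optimal completions can be found by dynamic programming, and have been used to train on the learner's own states \cite{ocd}. Under noise, no replacement for them has a polynomial guarantee.

\begin{theorem}\label{thm:edit}
Let $n\ge6$ be even. Let references and outputs be strings of at most $3n$ words from a vocabulary of size $2n+1$, and let $\ell=\mathrm{ed}/(3n)$, where $\mathrm{ed}$ is Levenshtein distance. Every $(\rho,\varepsilon)$-calibrated scheme with $\varepsilon\le n^{-5/2}/1000$ has
\[
\rho\ge\frac{2^{n/2}}{34\,n^{3/2}} .
\]
\end{theorem}

The vocabulary consists of $\#$ and the indexed words $(j,\pm1)$, $1\le j\le n$. For $a,y\in\{\pm1\}^n$ define
\[
X(a)=(1,a_1)\cdots(n,a_n),\qquad O(a)=\#^nX(a)\#^n,\qquad R(y)=X(y)\#^nX(-y).
\]
The references $R(y)$ will make the choice of $a$ hard. The references of the form $O(c)$ will ensure that no other kind of output is better.

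An alignment of two strings of length $3n$, with $M$ matches and $I$ insertions, costs $3n-M+I$. The \emph{offset} of a match is its position in the second string minus its position in the first. The running offset starts and ends at zero and moves by one at each insertion or deletion. So $I$ is at least the range of the match offsets together with zero.

\begin{lemma}[Distance]\label{lem:dist}
$\mathrm{ed}(O(a),R(y))=\big(5n-|\ip{a,y}|\big)/2$.
\end{lemma}

\begin{proof}
Let $S=\ip{a,y}$. We show that the maximum of $M-I$ is $(n+|S|)/2$. The alignments with constant offset $-n$ and $+n$ attain $(n+S)/2$ and $(n-S)/2$.

At most $n$ copies of $\#$ can be matched. Of the indexed words, $(n+S)/2$ can match only at offset $-n$, and the others only at offset $+n$. If indexed words are matched at exactly one of these offsets, then $I\ge n$ and $M\le n+(n+|S|)/2$. If they are matched at both, then $I\ge2n\ge M$.

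Otherwise only copies of $\#$ are matched, say $k_1$ from the first run of $O(a)$ and $k_2$ from the second. If $k_1>0$, some offset is at least $k_1$. If $k_2>0$, some offset is at most $-k_2$. So $I\ge k_1+k_2=M$.
\end{proof}

\begin{lemma}[Medians]\label{lem:median}
For uniform $c\in\{\pm1\}^n$, the expectation $\E\,\mathrm{ed}(w,O(c))$ equals $n/2$ if $w$ is some $O(a)$. It is at least $(n+1)/2$ for every other output $w$.
\end{lemma}

\begin{proof}
Let $w$ contain $k$ copies of $\#$. Let $Z$ be $\min(k,2n)$ plus the number of positions of $w$ holding a word of the form $(j,c_j)$. Every alignment has $M\le Z$ and costs at least $3n-M$. Moreover,
\[
\E[3n-Z]=\tfrac12\big(n+|k-2n|+3n-|w|\big).
\]
For $w=O(a)$ this equals $n/2$, and substitutions attain it. For other $w$ it proves the claim unless $|w|=3n$ and $k=2n$.

In that remaining case, some word $(j,\pm1)$ stands at a position other than $n+j$. With probability $1/2$ it is counted in $Z$. It is then either unmatched or matched at a nonzero offset, so the cost is at least $3n-Z+1$.
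\end{proof}

\begin{lemma}[A flat perturbation]\label{lem:flat}
For uniform $z\in\{\pm1\}^n$, let $S=\sum_jz_j$ and $f(z)=\frac12(\cos(\pi S/4)-2^{-n/2})$. Then $|f|\le1$, $\E f=0$, all Fourier coefficients of $f$ have magnitude at most $2^{-n/2-1}$, and $\E[f|S|]\le-1/(8\sqrt{2n})$.
\end{lemma}

\begin{proof}
The first three claims follow from $\cos(\pi S/4)=2^{-n/2}\,\mathrm{Re}\prod_j(1+iz_j)$. For the last, use Fej\'er's identity for integers $S$,
\[
|S|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos St}{1-\cos t}\,dt .
\]
Since $\E\cos St=\cos^nt$, it gives
\[
\E\big[|S|\cos(\pi S/4)\big]=-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\psi(t)}{1-\cos t}\,dt,
\]
where $\psi(t)=\frac12\big(\cos^n(\frac\pi4+t)+\cos^n(\frac\pi4-t)\big)-2^{-n/2}$. The squares of the two cosines sum to one, so $\psi\ge0$ by convexity. For even $n\ge6$, the mean of $\psi$ is
\[
2^{-n}\binom n{n/2}-2^{-n/2}\ge\frac1{\sqrt{2n}}-2^{-n/2}\ge\frac1{2\sqrt{2n}} .
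\]
Now use $1-\cos t\le2$ and $\E[f|S|]\le\frac12\E[|S|\cos(\pi S/4)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edit}]
Let $\lambda=1/(6n+1)$, and write $ay$ for the coordinatewise product. Define $p_a$ as follows. With probability $1-\lambda$, the reference is $O(c)$ for uniform $c$. With probability $\lambda$, it is $R(y)$, where $y$ has probability $2^{-n}(1-f(ay))$. Let $\mu$ be the law of $p_a$ for uniform $a$. Under its mean $\bar p$, the vector $y$ is uniform.

All strings $O(a)$ have the same expected loss under $\bar p$. By Lemma~\ref{lem:median}, the expected distance of any other output is larger by at least $(1-\lambda)/2-3n\lambda=0$. So every $O(a)$ is optimal for $\bar p$. Lemmas~\ref{lem:dist} and~\ref{lem:flat} give
\[
V(\mu)\ge\E_a\ip{\bar p-p_a,\ell_{O(a)}}=-\frac{\lambda}{6n}\E[f|S|]\ge\frac{\lambda}{68\,n^{3/2}}\ge2\varepsilon .
\]

For any $\phi\in[-1,1]^{\cY}$, we have $\ip{p_a-\bar p,\phi}=-\lambda\,\E_y[f(ay)\phi(R(y))]$ with $y$ uniform. This is a convolution. By Parseval's identity, its root mean square over $a$ is at most $\lambda2^{-n/2-1}$. Lemma~\ref{lem:spread} gives $B(\mu)\le\lambda2^{-n/2-2}$. Theorem~\ref{thm:exact} requires $\rho B(\mu)\ge V(\mu)/2$, and the bound follows.
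\end{proof}

\section{Discussion and Conclusions}\label{sec:discussion}

For learners trained on their own states, the question about initial policies has the following answer.

\begin{itemize}
\item The best achievable regret ratio is the worst-case ratio of $V$ to $B$. For balanced losses it equals the factorization norm up to a constant factor.
\item For Hamming loss, F$_1$ and length-limited Rouge, the losses on which \searn\ was tested, there are schemes with a constant ratio under all noise.
\item For edit distance, every scheme has an exponential ratio, even with inverse-polynomial additive slack.
\end{itemize}

The successful initial policy does not try to produce a good output for its reference. It only needs to point the right way on average over references. Randomizing its advice makes that possible.

The results have limits. \prose\ replaces the natural search space by a much deeper one, and we have not tested it empirically. As with every regret reduction, the guarantee is useful only if the learner does well on the induced problems. The lower bounds do not cover training on states reached by the initial policy, as happens in the early iterations of \searn, and Section~\ref{sec:scope} shows that they cannot be extended to all reference-dependent inputs.

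Theorem~\ref{thm:edit} concerns inverse-polynomial regret. We do not know whether normalized edit distance admits a polynomial ratio for each fixed $\varepsilon>0$. By Theorem~\ref{thm:exact}, this is now a question about the loss alone.

\end{document}
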